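# On the size of network representations of disjunctive constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Kis and Horváth derive ideal formulations for a disjunctive constraint $x\in\bigcup_{i=1}^m P_i$ from the cuts of a flow network in which every alternative has a tree of its own. We ask how many arcs can be saved if the alternatives may share the nodes and arcs of an arbitrary directed graph, the capacities remaining linear in the indicator variables. Our first result is a direct sum theorem. If the rank functions of the alternatives are connected, non-degenerate and pairwise in conflict (three explicit conditions), then every such network has at least as many arcs as there are incidences between alternatives and variables. Our second result covers arbitrary families of cardinality rules $\sum_{j\in S}x_j\le p$ with integer $2\le p\le |S|-2$. We characterize the sets of rules that can share a single inner node, and prove that grouping the rules around such nodes is optimal up to a constant factor and an additive $O(m)$. As applications, the cardinality indicating polytope and the embedded parity polytope both need $n^2/2+O(n)$ arcs, and the resource loading polytope needs $\Theta(n^3)$ arcs in the worst case. We also give a disjunction that needs $\Theta(n^2)$ arcs although it has an extended formulation of size $O(n)$.

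**Keywords** Disjunctive programming · Network flows · Polymatroids · Lower bounds

**Mathematics Subject Classification** 90C11 · 90C27

## 1 Introduction

A disjunctive constraint requires that

$$x\in\bigcup_{i=1}^m P_i, \tag{1}$$

where $P_1,\dots,P_m\subset\mathbb R^n$ are polytopes. The classical ideal formulation of (1) uses one copy of $x$ for each alternative [1,11]. The copies can be avoided by describing the Cayley embedding [21]

$$P^{emb}:=\operatorname{conv}\Big(\bigcup_{i=1}^m P_i\times\{\epsilon^i\}\Big)=\Big\{(x,\lambda):\ \lambda\in\Delta^m,\ x\in\sum_{i=1}^m\lambda_iP_i\Big\},$$

where $\epsilon^i$ is the $i$th unit vector and $\Delta^m$ is the standard simplex.

Kis and Horváth [13] determined the facets of $P^{emb}$ when each $P_i$ is given by a capacitated tree, rooted at a source $s$, whose leaves correspond to variables. The capacities of the $i$th tree are multiplied by $\lambda_i$, and the trees are glued together at the source and at the leaves. The cuts of the resulting network describe $P^{emb}$. The number of arcs determines both the size of the minimum cut problem solved in each separation step, and the size of the extended formulation given by the flows.

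Since the trees have no inner node in common, this number can be of order $mn$. It is natural to ask whether they have to be kept apart. To see what is involved, let $n\ge6$ and consider two alternatives

$$P_i=\Big\{x\in[0,1]^n:\ \sum_{j=1}^n x_j\le p_i\Big\},\qquad i=1,2.$$

Each tree is a star. Identifying the two centers halves the network and gives the system

$$0\le x_j\le 1\quad(j=1,\dots,n),\qquad \sum_{j=1}^nx_j\le p_1\lambda_1+p_2\lambda_2,\qquad\lambda\in\Delta^2.$$

For $(p_1,p_2)=(2,3)$ this still describes $P^{emb}$. For $(p_1,p_2)=(2,4)$ it does not, as it admits $\lambda=(\frac12,\frac12)$ together with a 0/1 vector $x$ having three ones. This leaves open whether some other network, possibly with many layers and directed cycles, could do substantially better than two stars.

We therefore allow any directed graph $N=(V,A)$ with a source $s$ and terminals $V_t=\{1,\dots,n\}$ such that no arc enters $s$ or leaves a terminal. The sink of [13] and the $n$ arcs entering it are left implicit. Each alternative has a capacity vector $c^i\in\mathbb R^A_{\ge0}$, and the capacities at $\lambda$ are $c_\lambda=\sum_i\lambda_ic^i$. The alternatives are polymatroids

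$$P_i=P(f_i):=\{x\ge0:\ x(U)\le f_i(U)\ \ \forall U\subseteq V_t\},$$

and we call $f_i$ the rank function of the $i$th alternative.

We say that $N$ *represents* $\mathcal F=(f_1,\dots,f_m)$ if, for every $\lambda\in\Delta^m$, the vectors $x$ that a feasible flow can deliver to the terminals are exactly those with $(x,\lambda)\in P^{emb}$. Let $\nu(\mathcal F)$ be the minimum number of arcs of such a network.

The second case treated in [13], where each $P_i$ is the face $x(V_t)=f_i(V_t)$ of $P(f_i)$, is obtained by adding the equation $x(V_t)=\sum_if_i(V_t)\lambda_i$. We use the same measure for it. A network that is correct only together with this equation becomes a representation when one arc of capacity $\sum_if_i(V_t)\lambda_i$ is put in front of its source.

*Main results of the paper.* We introduce a conflict relation between rank functions. Theorem 1 states that connected, non-degenerate and pairwise conflicting alternatives with supports $S_1,\dots,S_m$ need at least $\sum_i|S_i|$ arcs. If such alternatives are given by trees, then disjoint trees are optimal within a factor of two. In the example above, the pair $(2,4)$ needs at least $2n$ arcs.

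Theorem 2 deals with cardinality rules $x(S)\le p$, where $p$ is an integer and $2\le p\le|S|-2$, and makes no assumption on conflicts. Rules that are free of conflicts can share a star. We show that, up to a constant factor and an additive $O(m)$, no network saves more than this simple device does.

Section 2 discusses related work, and Sect. 3 develops the tools. The two theorems are proved in Sect. 4 and applied in Sect. 5. Open questions are collected in Sect. 6.

### 1.1 Terminology

We write $U+j$ and $U-j$ for $U\cup\{j\}$ and $U\setminus\{j\}$, $x(U)$ for $\sum_{j\in U}x_j$, and $\triangle$ for the symmetric difference. A *rank function* is a non-decreasing submodular function $f$ on the subsets of $V_t$ with $f(\emptyset)=0$. It is determined by $P(f)$, and $P(f+f')=P(f)+P(f')$ [17, Chap. 44].

A set $B$ *splits* $f$ if $f(B)+f(V_t\setminus B)=f(V_t)$. In this case $f(U)=f(U\cap B)+f(U\setminus B)$ for all $U$. The minimal non-empty splitting sets $B$ partition $V_t$, and $f$ is the sum of its *components* $U\mapsto f(U\cap B)$, see [7]. We call $f$ *connected with support $S$* if $|S|\ge2$, $f(U)=f(U\cap S)$ for all $U$, and no non-empty proper subset of $S$ splits $f$. The components with $|B|\ge2$ are connected, and the others are called *trivial*.

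Nodes other than $s$ and the terminals are *inner* nodes. A *cut for* $U\subseteq V_t$ is a set $X\subseteq V\setminus\{s\}$ with $X\cap V_t=U$. Given capacities $c$, let $d_c(X)$ be the total capacity of the arcs entering $X$, and let $g_c(U)$ be the minimum of $d_c(X)$ over the cuts for $U$. Then $g_c(U)$ is the maximum value of a flow from $s$ to $U$, $g_c$ is a rank function, and $P(g_c)$ is the set of deliverable vectors [15].

An arc is *live* if its capacity is positive. It *joins* two disjoint node sets if it has one end in each, whatever its direction. A *star* on $S\subseteq V_t$ has one inner node $v$, the arc $(s,v)$, and the arcs $(v,j)$ for $j\in S$.

## 2 Previous work

Jeroslow [10], Blair [5] and Balas [2] studied unions of polyhedra with a common constraint matrix, and asked when averaging the right-hand sides yields the convex hull. Balas applied his condition to network polyhedra. Our networks are formulations of this kind in the space of flows. However, only the projection onto $(x,\lambda)$ has to be exact, and the graph itself is to be chosen. Facet separation on a given network was investigated by Dobrovoczki and Kis [8].

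Conforti et al. [6] proved that polynomial-size formulations for the convex hull of two polytopes may need a number of additional variables that is linear in the dimension. Fiorini and Pashkovich [9] obtained exponential lower bounds for extended formulations by uncapacitated flows, and asked for bounds in the capacitated case. Our networks are capacitated, but the projection is prescribed, so we do not settle their question. Pashkovich [16] showed that the smallest extended formulations of the cardinality indicating polytope have size $\Theta(n\log n)$, and the smallest symmetric ones have size $\Theta(n^2)$. We assume no symmetry.

Small networks for a single concave function of $|U|$ are used in hypergraph cut problems. Benson, Kleinberg and Veldt [4,20] found the smallest ones among the sums of certain standard gadgets. They observed that about $n/2$ gadgets always suffice, which is the idea behind the upper bound in Sect. 5.1.

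A standard tool for bounding the size of networks with prescribed terminal cuts is the rank of the cut–edge incidence matrix, see Krauthgamer and Rika [14]. In our setting, a rank argument gives $\nu(\mathcal F)\ge\dim\operatorname{span}\mathcal F$, a bound that never exceeds $m$. The bounds below are larger by a factor of up to order $n$.

## 3 Preliminaries

In this section we reduce the problem to connected alternatives, and then examine the nodes that are used by two alternatives at once. We start from the well-known identity

$$d_c(X)+d_c(Y)=d_c(X\cap Y)+d_c(X\cup Y)+c(X,Y), \tag{2}$$

where $c(X,Y)$ is the total capacity of the arcs joining $X\setminus Y$ and $Y\setminus X$. It has the following immediate consequence.

**Observation 1** *Let $X$ and $Y$ be minimum cuts for $U$ and $W$, respectively. Suppose $g_c(U)+g_c(W)=g_c(U\cap W)+g_c(U\cup W)$, which holds in particular if $U\subseteq W$. Then $X\cap Y$ and $X\cup Y$ are minimum cuts for $U\cap W$ and $U\cup W$, and no live arc joins $X\setminus Y$ and $Y\setminus X$.*

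**Observation 2** *$N$ represents $\mathcal F$ if and only if $g_{c^i}=f_i$ for all $i$, and every $U\subseteq V_t$ has a cut that is minimum under all of $c^1,\dots,c^m$.*

*Proof* $N$ represents $\mathcal F$ if and only if $g_{c_\lambda}=\sum_i\lambda_if_i$ for all $\lambda\in\Delta^m$. The stated condition clearly implies this. Conversely, the unit vectors give $g_{c^i}=f_i$. For a strictly positive $\lambda$, a minimum cut $X$ for $U$ under $c_\lambda$ satisfies $\sum_i\lambda_i(d_{c^i}(X)-f_i(U))=0$. All terms are non-negative, so all of them vanish. ∎

In particular, a network that represents a family also represents its subfamilies, and $\nu$ does not change when members are repeated or multiplied by positive numbers.

**Proposition 1** *Let $\mathcal C$ consist of the non-trivial components of the members of $\mathcal F$. Then $\nu(\mathcal C)\le\nu(\mathcal F)\le\nu(\mathcal C)+n$.*

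*Proof* Given a network for $\mathcal C$, add up the capacity vectors of the components of each $f_i$, and use arcs $(s,j)$ for the trivial components. This proves the second inequality.

For the first one, let $g_c=f$, let $B$ split $f$, and put $f'(U)=f(U\cap B)$ and $f''(U)=f(U\setminus B)$. It is enough to find $c',c''\ge0$ with

$$c'+c''\le c,\qquad g_{c'}\ge f',\qquad g_{c''}\ge f''.$$

Indeed, every minimum cut $X$ for $U$ under $c$ then satisfies

$$f(U)=f'(U)+f''(U)\le d_{c'}(X)+d_{c''}(X)\le d_c(X)=f(U).$$

Hence $g_{c'}=f'$, $g_{c''}=f''$, and $X$ is minimum under both $c'$ and $c''$. By Observation 2 we can replace $f$ by $f'$ and $f''$ without changing the graph, and repeat.

We may first set to zero the capacity of each arc whose tail is not reachable from $s$ along live arcs. Let $X'$ and $X''$ be minimum cuts for $B$ and $V_t\setminus B$. By Observation 1, $d_c(X'\cap X'')=0$. So the nodes of $X'\cap X''$ are unreachable and meet no live arc, and we remove them from $X''$. Now $X'$ and $X''$ are disjoint, no live arc joins them, and their union is a minimum cut for $V_t$.

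Take a maximum flow to $V_t$ that is a sum of path flows. Let $y'$ be the sum of the paths ending in $B$, and $y''$ the sum of the others. The flow saturates the arcs entering $X'\cup X''$ and never leaves this set. Thus the paths of $y'$ avoid $X''$, enter $X'$ once, and saturate the arcs entering $X'$. Let $c'$ equal $c$ on the arcs with both ends in $X'$, and $y'$ on all other arcs. Define $c''$ in the same way from $X''$ and $y''$. Then $c'+c''\le c$.

Let $X$ be any cut for $U$, and consider the arcs entering $X\cap X'$. Those with tail in $X'$ enter $X$, and have the same capacity in $c'$ as in $c$. The total $c$-capacity of the others is the value of the paths of $y'$ that enter $X'$ at a node of $X$. Each of these paths enters $X$ on an arc that does not lie inside $X'$. Therefore $d_{c'}(X)\ge d_c(X\cap X')\ge f'(U)$. The same argument applies to $c''$. ∎

**Definition 1** A set $U$ is *low* for $f$ if $f$ is modular on the subsets of $U$, and *high* for $f$ if $f$ is modular on the supersets of $U$. We call $f$ *non-degenerate* if every set of at most two elements is low and its complement is high. We write $f\to f'$ if there is a set $U$ such that

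$$U+j\text{ is low for }f\quad\text{and}\quad U-j\text{ is high for }f'\qquad\text{for all }j\in V_t. \tag{3}$$

The functions $f$ and $f'$ are *in conflict* if $f\to f'$ or $f'\to f$, and *compatible* otherwise.

Subsets of low sets are low, and supersets of high sets are high. So the set $U$ in (3) is itself low for $f$ and high for $f'$. For a connected matroid on $V_t$, the low sets are the independent sets, the high sets are the spanning sets, and non-degeneracy excludes parallel and series pairs.

Our main examples are the functions

$$u_{S,p}(U):=\min\{p,|U\cap S|\}.$$

The polytope $P(u_{S,p})$ consists of the $x\in[0,1]^n$ that vanish outside $S$ and satisfy the *cardinality rule* $x(S)\le p$.

**Proposition 2** *Let $2\le p\le|S|-2$ and $2\le p'\le|S'|-2$ be real numbers. Then $u_{S,p}$ is connected with support $S$ and non-degenerate. Moreover,*

$$u_{S,p}\to u_{S',p'}\iff|S'\setminus S|\ge\lceil p'\rceil-\lfloor p\rfloor+2. \tag{4}$$

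*In particular, the two functions are in conflict if $|S\triangle S'|\ge5$.*

*Proof* For $\emptyset\ne B\subsetneq S$ we have $\min\{p,|B|\}+\min\{p,|S\setminus B|\}>p$, so $u_{S,p}$ is connected. A set $U$ is low if and only if $|U\cap S|\le p$, and high if and only if $|U\cap S|\ge p$. This gives non-degeneracy, and turns (3) into

$$|U\cap S|\le\lfloor p\rfloor-1,\qquad|U\cap S'|\ge\lceil p'\rceil+1.$$

Subject to the first inequality, the maximum of $|U\cap S'|$ is $\min\{|S'|,\,|S'\setminus S|+\lfloor p\rfloor-1\}$. Since $|S'|\ge\lceil p'\rceil+1$, we get (4). If (4) fails in both directions, adding the two reversed inequalities gives $|S\triangle S'|\le4$. ∎

Next we describe the role that a node can play for one alternative.

**Definition 2** Fix capacities $c$. A node is *active* if it lies in no minimum cut for $\emptyset$ and in every minimum cut for $V_t$. An active node has *lower label* $j$ if some minimum cut for $\{j\}$ contains it. It has *upper label* $j$ if some minimum cut for $V_t-j$ does not contain it.

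Every terminal $j$ is active, and $j$ is its only lower and its only upper label. An active inner node may have no label.

**Proposition 3** *Suppose $g_c$ is connected with support $S$ and non-degenerate.*

1. *An active node has at most one lower label and at most one upper label.*
2. *No live arc joins two active nodes with different lower labels.*
3. *Let $j\in S$, and let $Z$ be a set of active nodes with $Z\cap V_t=\{j\}$. Then a live arc joins $Z$ to an active node outside $Z$.*

*Proof* Let $X$ and $X'$ be minimum cuts for $\{j\}$ and $\{j'\}$, where $j\ne j'$. Since $\{j,j'\}$ is low, Observation 1 applies. So $X\cap X'$ is a minimum cut for $\emptyset$ and contains no active node, and no live arc joins $X\setminus X'$ and $X'\setminus X$. This proves part 2 and the uniqueness of lower labels. Since $V_t-j-j'$ is high, the union of minimum cuts for $V_t-j$ and $V_t-j'$ is a minimum cut for $V_t$. It contains all active nodes, so upper labels are unique as well.

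For part 3, let $X_0$ be the largest minimum cut for $\emptyset$, and $X_1$ the smallest minimum cut for $V_t$. They exist by Observation 1, and the set of active nodes is $D=X_1\setminus X_0$. If $X$ is a minimum cut for $U$, then so is $(X\cup X_0)\cap X_1$. Hence

$$g_c(U)=\min\{d_c(Y\cup(X_0\cap X_1)):\ Y\subseteq D,\ Y\cap V_t=U\}.$$

Suppose no live arc joins $Z$ and $D\setminus Z$. Then the objective is a function of $Y\cap Z$ plus a function of $Y\setminus Z$, and the two can be minimized separately. Thus $g_c(U+j)-g_c(U)$ is the same for all $U\not\ni j$. But then $\{j\}$ splits $g_c$, a contradiction. ∎

The following statement is the key to both theorems. A node that serves two conflicting alternatives is tied to one variable, and to the same one in both.

**Proposition 4** *Let $N$ represent $\mathcal F$, and let $f_i$ and $f_h$ be connected and non-degenerate with $f_i\to f_h$. If $v$ is active under both $c^i$ and $c^h$, then $v$ has a lower label under $c^i$ and an upper label under $c^h$, and these labels coincide.*

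*Proof* We may assume that $v$ is an inner node. For $W\subseteq V_t$ define

$$\begin{aligned}\varphi(W)&=\min\{d_{c^i}(X):X\text{ is a cut for }W,\ v\in X\}-f_i(W),\\ \psi(W)&=\min\{d_{c^h}(X):X\text{ is a cut for }W,\ v\notin X\}-f_h(W).\end{aligned}$$

Both functions are non-negative. Since $v$ is active, $\varphi(\emptyset)>0$ and $\psi(V_t)>0$. We have to find $j$ with $\varphi(\{j\})=\psi(V_t-j)=0$. The common minimum cut of Observation 2 either contains $v$ or does not, so

$$\varphi(W)=0\quad\text{or}\quad\psi(W)=0\qquad\text{for every }W. \tag{5}$$

The cuts containing $v$ are closed under union and intersection, and so are the cuts avoiding $v$. By (2), $\varphi+f_i$ and $\psi+f_h$ are submodular. Hence $\varphi$ is submodular on the subsets of any set that is low for $f_i$, and $\psi$ is submodular on the supersets of any set that is high for $f_h$. Within such a domain, the zeros of the respective function are closed under union and intersection, by non-negativity.

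Let $U$ be a set as in (3). By (5), there are two cases.

First suppose $\varphi(U)=0$. Let $Z\subseteq U$ be minimal with $\varphi(Z)=0$. Then $Z\neq\emptyset$, and we take any $j\in Z$. Let $W$ be $U$ or one of the sets $U+b$ with $b\notin U$. Since $W$ is low for $f_i$,

$$\varphi(W-j)=\varphi(W-j)+\varphi(Z)\ge\varphi(W)+\varphi(Z-j)>0.$$

So $\psi(W-j)=0$ by (5). All these sets $W-j$ contain $U-j$, which is high for $f_h$, and their union is $V_t-j$. Therefore $\psi(V_t-j)=0$. We have shown that every $j\in Z$ is an upper label of $v$ under $c^h$. By Proposition 3, $Z=\{j\}$, and so $\varphi(\{j\})=0$ as well.

Now suppose $\psi(U)=0$. Let $Z\supseteq U$ be maximal with $\psi(Z)=0$. Then $Z\ne V_t$, and we take any $j\notin Z$. Let $W$ be $U$ or one of the sets $U-a$ with $a\in U$. Since $W$ is high for $f_h$,

$$\psi(W+j)=\psi(W+j)+\psi(Z)\ge\psi(W)+\psi(Z+j)>0.$$

So $\varphi(W+j)=0$. All these sets $W+j$ lie in $U+j$, which is low for $f_i$, and their intersection is $\{j\}$. Therefore $\varphi(\{j\})=0$. Every $j\notin Z$ is thus a lower label of $v$ under $c^i$. Hence $Z=V_t-j$, and $\psi(V_t-j)=0$. ∎

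## 4 Main results

**Theorem 1** *Let $f_1,\dots,f_m$ be connected, non-degenerate rank functions with supports $S_1,\dots,S_m$, any two of which are in conflict. Then*

$$\nu(f_1,\dots,f_m)\ge\sum_{i=1}^m|S_i|.$$

*Proof* Take any representation, fix $i$, and use the capacities $c^i$. For $j\in S_i$, let $Z$ be the set of active nodes with lower label $j$. By Proposition 3(3), a live arc $e(i,j)$ joins $Z$ to an active node $w\notin Z$. By Proposition 3(2), $w$ has no lower label. So exactly one end of $e(i,j)$ has a lower label, and this label is $j$. Hence the arcs $e(i,j)$, $j\in S_i$, are distinct.

Now let $h\ne i$, and choose the notation so that $f_i\to f_h$. By Proposition 4, the end $w$ of $e(i,j)$ is not active under $c^h$. Both ends of each arc $e(h,j')$ are active under $c^h$, so $e(i,j)\ne e(h,j')$. ∎

**Corollary 1** *Suppose every alternative in $\mathcal F$ is given by a tree, as in [13]. List the non-trivial components of the alternatives, keeping one from each class of positive multiples, and let $\sigma$ be the sum of the sizes of their supports. If the listed components are non-degenerate and pairwise in conflict, then*

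$$\sigma\le\nu(\mathcal F)\le2\sigma+n.$$

*The term $n$ can be omitted if all alternatives are connected.*

*Proof* The lower bound follows from Proposition 1 and Theorem 1. A component with support $S$ is given by the subtree spanned by $s$ and $S$. Suppress its inner nodes of out-degree one, keeping the smaller of the two capacities each time. Fewer than $2|S|$ arcs remain. Gluing these trees and applying Proposition 1 gives the upper bound. ∎

We turn to cardinality rules with arbitrary conflicts. For the rest of this section, let $f_i=u_{S_i,p_i}$ with integers $2\le p_i\le|S_i|-2$, and write $i\to h$ for $f_i\to f_h$. With the *level* $\pi_i:=2p_i-|S_i|$, condition (4) reads

$$i\to h\iff|S_i\triangle S_h|+\pi_i-\pi_h\ge4. \tag{6}$$

The number $|S_i\triangle S_h|+\pi_i-\pi_h$ is even. Thus

$$i\text{ and }h\text{ are compatible}\iff|S_i\triangle S_h|+|\pi_i-\pi_h|\le2. \tag{7}$$

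A *group* is a set of pairwise compatible rules.

**Proposition 5** *A set $I$ of these rules can be represented by the star on $\bigcup_{i\in I}S_i$ if and only if $I$ is a group.*

*Proof* *Necessity:* By the proof of Theorem 1, every rule has an active node without a lower label. This can only be the center $v$ of the star. Proposition 4 now excludes $i\to h$ for $i,h\in I$.

*Sufficiency:* Let $c^i$ be $p_i$ on $(s,v)$, one on $(v,j)$ for $j\in S_i$, and zero elsewhere. The two cuts for $U$ are $U$ and $U+v$, of capacity $|U\cap S_i|$ and $p_i$. If $|U\cap S_i|\le p_i$ for all $i\in I$, the first is a common minimum cut. Otherwise $|U\cap S_h|>p_h$ for some $h\in I$. Then $|U\cap S_i|\ge p_i$ for all $i\in I$, since $|U\cap S_i|<p_i$ would give $i\to h$. So the second is a common minimum cut, and Observation 2 applies. ∎

Let $\tau(\mathcal F)$ be the minimum of $\sum_I\big(1+|\bigcup_{i\in I}S_i|\big)$ over all partitions of the rules into groups $I$. This is the number of arcs of the best network that assigns each rule to one of several stars.

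**Theorem 2** *For every family $\mathcal F$ of $m$ cardinality rules with integers $2\le p_i\le|S_i|-2$,*

$$\nu(\mathcal F)\le\tau(\mathcal F)\le90\,\nu(\mathcal F)+2m.$$

*Proof* The first inequality follows from Proposition 5 by gluing the stars at the source and the terminals. For the second one, take a representation with $\nu=\nu(\mathcal F)$ arcs.

Call $(j,Q)$ an *anchored group* if $Q$ is a non-empty group and $j\in S_i$ for all $i\in Q$. It *covers* the pairs $(i,j)$ with $i\in Q$. We will cover all pairs $(i,j)$ with $j\in S_i$ by at most $24\nu$ anchored groups, and then round this cover to a partition.

Divide the rules into four classes according to $\pi_i$ modulo 4, and fix one class. By (6), within the class

$$\pi_i>\pi_h\quad\text{implies}\quad i\to h. \tag{8}$$

A *forward pair* is a pair $(i,h)$ of rules of the class with $i\to h$ and $\pi_i\ge\pi_h$. By (6), any two conflicting rules of the class form a forward pair in some order.

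For a node $v$, let $R_v$ be the set of rules of the class for which $v$ is active. By Proposition 4, each forward pair $(i,h)$ in $R_v$ has a *label at $v$*: the lower label of $v$ for $i$, which equals its upper label for $h$. Give each terminal $j$ the color $j$. Give an inner node $v$ the color $j$ if $R_v$ contains a forward pair and all forward pairs in $R_v$ have label $j$ at $v$. The other inner nodes remain uncolored.

**Claim** *If the inner node $v$ is uncolored, then $R_v$ is a union of at most six groups.*

*Proof* If $R_v$ contains no forward pair, it is a group. Otherwise it contains forward pairs $(a,b)$ and $(a',b')$ with labels $j\ne j'$ at $v$. Labels are unique, so by Proposition 4 no $z\in R_v$ satisfies both $z\to b$ and $z\to b'$, and none satisfies both $a\to z$ and $a'\to z$.

In particular, neither $a\to b'$ nor $a'\to b$ holds. So (8) gives

$$\pi_a\le\pi_{b'}\le\pi_{a'}\le\pi_b\le\pi_a.$$

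A rule $z\in R_v$ of a higher level would satisfy $z\to b$ and $z\to b'$. One of a lower level would satisfy $a\to z$ and $a'\to z$. Hence all rules of $R_v$ have the same level, and the relation $\to$ is symmetric on $R_v$.

If $z$ is in conflict with both $b$ and $a'$, then $v$ has lower label $j$ and upper label $j'$ for $z$. Since $j\ne j'$, no two such rules are in conflict, so they form a group. Likewise, the rules in conflict with both $a$ and $b'$ form a group. Any other rule of $R_v$ that is in conflict with $a$ or $b$ is compatible with both $a'$ and $b'$. Thus each remaining rule is compatible with both $a$ and $b$, or with both $a'$ and $b'$.

Suppose $z$ is compatible with $a$ and $b$. We have $|S_a\triangle S_b|\ge4$, so (7) forces $|S_a\triangle S_b|=4$ and $S_z=S_a\triangle T$ for a two-element subset $T$ of $S_a\triangle S_b$. Fix one of these four elements. The rules whose set $T$ contains it form a group, and so do the others. The same holds for $a'$ and $b'$, which gives six groups in total. ∎

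Let $i$ be a rule of the class and $j\in S_i$. Apply Proposition 3(3) to the nodes of color $j$ that are active for $i$. We get an arc $e(i,j)$ that is live for $i$, has both ends active for $i$, and has exactly one end of color $j$. For an arc $e$, let $I(e,j)=\{i:e(i,j)=e\}$.

If $e$ has an uncolored end $w$, then at most one set $I(e,j)$ is non-empty, and it lies in $R_w$. By the Claim it is a union of at most six groups.

If the ends of $e$ have colors $j\ne j'$, then only $I(e,j)$ and $I(e,j')$ can be non-empty, and both are groups. Indeed, a forward pair $(i,h)$ in either of them would give the two ends of $e$ the lower labels $j$ and $j'$ for $i$, contrary to Proposition 3(2).

So each arc contributes at most six anchored groups per class. This gives the desired cover by at most $24\nu$ anchored groups.

Now order $V_t$ uniformly at random. Let $j(i)$ be the first element of $S_i$, and assign $i$ to an anchored group that covers $(i,j(i))$. This partitions the rules into groups.

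Consider an anchored group $(j,Q)$. Let $S$ be the support of a fixed rule of $Q$, and let $I\subseteq Q$ be the set of rules assigned to $(j,Q)$. By (7), $|S\triangle S_i|\le2$ for all $i\in Q$. So $I$ can be non-empty only if $j$ is among the first three elements of $S$, which has probability $3/|S|$. In that case the star of $I$ has at most $1+|S|+2|I|$ arcs. Since $|S|\ge4$, we have $3(1+|S|)/|S|\le15/4$. The terms $2|I|$ add up to $2m$. Hence the expected total number of arcs is at most

$$24\nu\cdot\frac{15}4+2m=90\nu+2m.\qquad∎$$

## 5 Applications

We apply the two theorems to several disjunctions from [13] and to a variant of one of them. In each case $\nu$ denotes the minimum number of arcs for the disjunction at hand.

### 5.1 Cardinality indicating and parity polytopes

Let $n\ge4$ and $K\subseteq\{0,\dots,n\}$. Consider the alternatives $\{x\in[0,1]^n:x(V_t)=p\}$, $p\in K$, whose rank functions are $u_{V_t,p}$. For $K=\{0,\dots,n\}$, $P^{emb}$ is the cardinality indicating polytope. If $K$ consists of the even numbers, $P^{emb}$ is the embedded parity polytope.

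**Proposition 6** *Let $r$ be the largest size of a subset of $K\cap[2,n-2]$ without two consecutive numbers. Then*

$$nr\le\nu\le(n+1)(r+3).$$

*For both of the polytopes above, $\nu=n^2/2+O(n)$.*

*Proof* By (7), two cardinalities in $[2,n-2]$ are in conflict exactly if they differ by at least two. So Theorem 1 gives the lower bound. Greedily cover $K\cap[2,n-2]$ by $r$ pairs $\{p,p+1\}$. Each pair needs one star by Proposition 5, and each of the cardinalities $1$, $n-1$ and $n$ needs at most one more. In the two special cases, $r=\lfloor n/2\rfloor-1$. ∎

Thus the parity network of [13] is optimal up to lower order terms. The cardinality network of [13] can be halved, and asymptotically no more can be saved.

### 5.2 Logical constraints

Here each alternative consists of the $x\in[0,1]^n$ that satisfy some rules $x(E)\le p$ on pairwise disjoint sets $E$ [3,13]. Let $\mathcal R$ be the set of distinct rules $(E,p)$ that occur in the disjunction.

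**Proposition 7** *If every rule has an integer right-hand side with $2\le p\le|E|-2$, then*

$$\frac{\tau(\mathcal R)-2|\mathcal R|}{90}\le\nu\le\tau(\mathcal R)+n.$$

*If, in addition, $|E\triangle E'|\ge3$ for any two distinct rules, then*

$$\sum_{(E,p)\in\mathcal R}|E|\le\nu\le\sum_{(E,p)\in\mathcal R}|E|+|\mathcal R|+n.$$

*Proof* The non-trivial components of the alternatives are the functions $u_{E,p}$, $(E,p)\in\mathcal R$. The first statement follows from Proposition 1 and Theorem 2. In the second, the rules are pairwise in conflict by (7). Theorem 1 then gives the lower bound, and one star per rule gives the upper bound. ∎

### 5.3 Special ordered sets and sliding windows

Let $m=n-k+1$ and $S_i=\{i,\dots,i+k-1\}$. For a positive integer $p$, let $P_i$ consist of the $x\in[0,1]^n$ that vanish outside $S_i$ and satisfy $x(S_i)=p$. For $p=1$ this is the SOS$k$ constraint.

**Proposition 8**

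1. *If $p=1$, then $\nu\le7n$.*
2. *If $2\le p\le k-2$, then $k\lceil m/2\rceil\le\nu\le(k+2)\lceil m/2\rceil$.*
3. *In both cases $P^{emb}$ has an extended formulation with $O(pn)$ variables and constraints.*

*Proof* For part 1 we use the prefix–suffix technique of van Herk [19]. Cut $V_t$ into consecutive blocks of length $k$, the last one possibly shorter. Each window is a suffix of a block followed by a possibly empty prefix of the next block.

For each $j$, create nodes $r_j$ and $\ell_j$, both with an arc to $j$. Add the arcs $(r_j,r_{j+1})$ and $(\ell_{j+1},\ell_j)$ whenever $j$ and $j+1$ lie in the same block. For each $i$, create a node $v_i$ with an arc $(s,v_i)$ of capacity $\lambda_i$, and with arcs to $r_i$ and $\ell_{i+k-1}$. All arcs not leaving $s$ have capacity $\sum_h\lambda_h$. The terminals reachable from $v_i$ form $S_i$, and only the arcs leaving $s$ restrict the flow. So the maximum flow to $U$ is $\sum_{i:S_i\cap U\ne\emptyset}\lambda_i$, as required. There are at most $4n+3m\le7n$ arcs.

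In part 2, windows $i$ and $h$ are in conflict exactly if $|i-h|\ge2$. Apply Theorem 1 to the odd-numbered windows, and Proposition 5 to pairs of consecutive windows.

For part 3, take for each block the acyclic counting graph with nodes $(j,q)$, $0\le q\le p$. It has arcs from $(j,q)$ to $(j+1,q)$, which skip $j$, and to $(j+1,q-1)$, which select $j$. Its sink is $(b+1,0)$, where $b$ is the end of the block. The paths from $(j,q)$ to the sink correspond to the $q$-subsets of the suffix starting at $j$. Take mirror copies for the prefixes.

Write $\lambda_i=\sum_{q=0}^p\lambda_{iq}$ with $\lambda_{iq}\ge0$, allowing only $q=p$ if the prefix of window $i$ is empty. Supply $\lambda_{iq}$ units of flow at $(i,q)$ in the suffix graph and, if the prefix is non-empty, also at $(i+k-1,p-q)$ in the prefix graph. Let $x_j$ be the total flow on the arcs that select $j$. By path decomposition, this system projects onto $P^{emb}$. ∎

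For $p=2$ and $k=\lfloor n/2\rfloor$, we get $\nu=\Theta(n^2)$, while a linear program of size $O(n)$ exists. For alternatives given by trees, no gap of larger order is possible: $\nu\le2mn$, and every extended formulation of $P^{emb}$ has at least $m-1$ inequalities.

### 5.4 Variable intensity activities

In the resource loading model of [13,18], an activity is executed in an interval $S\subseteq V_t$ of time periods. Its intensities satisfy $x(S)=1$ and $LB\le x_j\le UB$ for $j\in S$, and vanish outside $S$. We assume $0<LB<UB$ and put

$$p_S:=\frac{1-|S|\cdot LB}{UB-LB}.$$

There is one alternative for each interval with $0\le p_S\le|S|$. Let $\mathcal E$ be the set of these intervals, and let $\mathcal E^*$ consist of those with $2\le p_S\le|S|-2$.

**Proposition 9** *We have*

$$\frac1{25}\sum_{S\in\mathcal E^*}|S|\le\nu\le n+\sum_{S\in\mathcal E}(|S|+1).$$

*In particular, $\nu=\Theta(n^3)$ for $LB=1/(2n)$ and $UB=4/n$.*

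*Proof* The rank function of the alternative $S$ is

$$U\mapsto LB\cdot|U\cap S|+(UB-LB)\,u_{S,p_S}(U).$$

The arcs $(s,j)$ represent the first term, and one star per interval represents the second. This gives the upper bound.

Neither the modular term nor the positive factor affects which sets are low, high or splitting. So Proposition 2 applies to the intervals in $\mathcal E^*$. Divide them into 25 classes according to their two endpoints modulo 5. Two distinct intervals of a class differ in at least five elements: if they intersect, because an endpoint has moved by at least five, and otherwise because each has at least four elements. Thus each class is pairwise in conflict. Apply Theorem 1 to the class of largest total length.

For the given bounds, $p_S=(2n-|S|)/7$. If $n\ge14$, then $\mathcal E^*$ contains every interval of length at least $n/2$. These intervals have total length $\Theta(n^3)$. ∎

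The same proof applies to the shifted polytope of [13], in which the lower bounds are subtracted. Hence the cubic size of the network used there cannot be avoided in the worst case.

## 6 Final remarks

We have examined how much a network representation of a disjunctive constraint can shrink when the alternatives share nodes and arcs. For connected, non-degenerate alternatives that are given by trees and are pairwise in conflict, sharing saves at most a factor of two. For non-degenerate integer cardinality rules, merging compatible stars achieves the optimum up to a constant factor and an additive $O(m)$. We have not tried to optimize the constant in Theorem 2.

Two questions remain open. The first concerns the degenerate rules $p=1$ and $p=|S|-1$, which our theorems exclude. For $p=1$, any directed graph in which the terminals reachable from $v_i$ form $S_i$ yields a representation, as in Proposition 8. Such graphs are known as rectifier networks [12], and we do not know whether they are always optimal up to a constant factor.

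The second concerns linearity. Our proofs depend on the common minimum cuts of Observation 2, which exist because the capacities are linear in $\lambda$. Linearity is what makes the network a linear formulation, but a separation routine could also choose its network after seeing $\lambda$. We do not know whether this can reduce the cubic bound of Proposition 9.
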